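# Conditional estimation with estimated factor loadings: an elementary proof of consistency and of a corrected rate theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a time series of curves whose Karhunen-Loève coefficients are Markov chains. Theorem 1 of Battey and Sancetta (2013) asserts that a nearest neighbour estimator of their transition distributions, computed from estimated eigenfunctions with radius $r$, is consistent with error $O_p(n^{-1/2}r^{-1}+r^\beta)$. We give an elementary proof that uses no empirical process theorem for mixing sequences. Consistency is proved under the original conditions whenever $nr^2\to\infty$. The rate is false under those conditions alone. We prove it when the transition densities are bounded, as the original proof tacitly assumes. If the eigenfunctions converge more slowly than $n^{-1/2}$, we also use independence of the chains, as the original model does. Counterexamples show that neither requirement can simply be deleted.

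*Keywords:* functional data analysis, Markov chain, nearest neighbour estimator, martingale.

*AMS subject classifications:* primary: 62G20, 62M05; secondary: 62H25

## 1. Introduction

Curves observed sequentially in time are often forecast through a few principal component scores, or factor loadings. The loadings are not observed, because the eigenfunctions that define them have to be estimated, usually from the same sample. One would like to know that this first stage does no harm to the nonparametric estimator used at the second.

Sancetta (2009) studies nearest neighbour estimation for directly observed Markov chains. For independent bounded curves, Biau and Mas (2010) compare kernel estimators based on empirical and true principal components. Mammen, Rothe and Schienle (2012) treat regression on generated covariates by empirical process methods. Theorem 1 of Battey and Sancetta (2013), henceforth BS, allows both Markov dependence and an arbitrary eigenfunction estimator converging at rate $n^{-\tau}$. Their proof, the only one we know, works uniformly over all directions near the true eigenfunction. It combines an expansion of a ratio, a small ball estimate and an equicontinuity theorem for mixing sequences from Rio (2000).

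This paper replaces that argument by a more direct one. We centre each response at its conditional expectation and examine only about $1/r$ quantiles. This gives $O(1/r)$ martingales, each of variance $O(nr)$, so the largest is $O_p(n^{1/2})$ by Chebyshev's inequality. Division by the number of neighbours yields the term $n^{-1/2}r^{-1}$. These second moment calculations give consistency for every $\tau$ and, with bounded transition densities, the rate for $\tau\ge1/2$. For $\tau<1/2$ and independent chains we need one further maximal inequality, which is proved in full from Hoeffding's lemma and Jensen's inequality.

The rate statement differs from the printed one of necessity: under the numbered conditions of BS the error can be as large as $1/\log n$, even for independent curves. Both conditions that we add are used informally in BS. We do not discuss their Theorem 2.

Several devices are borrowed. Counting the observations on which the estimated and true neighbourhoods disagree follows Biau and Mas (2010). Martingale centring is standard (e.g. Morvai, Yakowitz and Györfi, 1996), and the quantile grid is that of the Glivenko-Cantelli theorem. The maximal inequality combines three ideas from PAC-Bayesian analysis: Gaussian perturbation of a half-space (Langford and Shawe-Taylor, 2002), the disagreement of two independent draws (Lacasse et al., 2006), and summation over scales (Audibert and Bousquet, 2007). Its cube root scaling also occurs for random hyperplane tessellations (Dirksen, Mendelson and Stollenwerk, 2022).

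Section 2 fixes notation and Section 3 states the result. Section 4 compares the conditions with those of BS and gives the counterexamples. The proofs, which do not depend on Section 4, are in Section 5.

## 2. Background

Let $(Y_i)_{i\ge1}$ be a mean zero, weakly stationary sequence in a real separable Hilbert space $\mathcal H$ with norm $|\cdot|$. Its Karhunen-Loève expansion is
$$Y_i=\sum_{s\ge1}Z_{i,s}\varphi_s,\qquad Z_{i,s}:=\langle Y_i,\varphi_s\rangle,$$
where the $\varphi_s$ are orthonormal eigenfunctions of the covariance operator. Write $\mu_s$ for the law of $Z_{1,s}$, and set
$$x_s:=\langle x,\varphi_s\rangle,\qquad P_s(z|u):=\Pr(Z_{2,s}\le z\mid Z_{1,s}=u).$$

We observe $Y_1,\dots,Y_{n+1}$, and sums over $i$ run from $1$ to $n$. The maximum norm on $\mathbb R^q$ is $\|\cdot\|$, and $\lesssim$ denotes inequality up to a constant not depending on $n$.

## 3. Conditional estimation

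The first four conditions follow from those of BS.

**Condition 1.** *For each $s$, $(Z_{i,s})_{i\ge1}$ is a strictly stationary Markov chain with summable strong mixing coefficients. For each $i$, the variables $(Z_{i,s})_{s\ge1}$ are independent.*

In particular the $Y_i$ have a common law, to which "almost all $x$" refers.

**Condition 2.** $\mathbb E|Y_1|^2<\infty$.

**Condition 3.** *The estimator $\widehat\varphi_s$ has norm one and $|\widehat\varphi_s-\varphi_s|=O_p(\Lambda_s^{-1}n^{-\tau})$, for constants $\Lambda_s,\tau>0$.*

**Condition 4.** *For $\mu_s$-almost all $u$, $P_s(\cdot|u)$ has a Lebesgue density. There are $C<\infty$ and $\beta\in(0,1]$ such that, for $\mu_s\otimes\mu_s$-almost all $(u,u')$,*
$$\sup_z|P_s(z|u')-P_s(z|u)|\le C|u'-u|^\beta.$$

The next two are needed only for the rate.

**Condition 5.** *For each $s$, the densities in Condition 4 are bounded by a constant $L$.*

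**Condition 6.** *Either $\tau\ge1/2$, or the chains $(Z_{i,s})_{i\ge1}$, $s\ge1$, are mutually independent.*

The estimator is
$$P_{sn}(z|x):=\frac{\sum_i\mathbb 1\{|\langle Y_i-x,\widehat\varphi_s\rangle|\le r_s,\ \langle Y_{i+1},\widehat\varphi_s\rangle\le z\}}{\sum_i\mathbb 1\{|\langle Y_i-x,\widehat\varphi_s\rangle|\le r_s\}},$$
with $0/0:=0$. Its error is
$$\Delta_{sn}:=\sup_{z\in\mathbb R}|P_{sn}(z|x)-P_s(z|x_s)|.$$

**Theorem 1.** *Let Conditions 1-4 hold, and let $r_s\to0$ with $r_s\Lambda_sn^\tau\to\infty$. The following are true for almost all $x\in\mathcal H$, every finite $S$ and all $s\le S$.*

*(i) If $nr_s^2\to\infty$, then $\Delta_{sn}=o_p(1)$.*

*(ii) If Conditions 5 and 6 also hold, then*
$$\Delta_{sn}=O_p\big(n^{-1/2}r_s^{-1}+r_s^\beta\big).\tag{3.1}$$
*For $r_s\asymp n^{-1/(2\beta+2)}$ this is $O_p(n^{-\beta/(2\beta+2)})$.*

The requirement $nr_s^2\to\infty$ just says that the bound in (3.1) tends to zero. It is automatic when $\tau\le1/2$.

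## 4. Remarks on conditions and results

### Conditions 1-4

These are weakened forms of Conditions 1, 2, 4 and 5 of BS. To obtain our Condition 4 from their Condition 5, take the direction $\psi=\varphi_s$, substitute $(u,u')=(z'-r,z'+r)$, and enlarge $C$ to cover distant pairs. We need no assumption on other directions, and no smoothness of the covariance function.

### Condition 5

In controlling their term II, BS treat $\sup_z|P_s(z+h|x_s)-P_s(z|x_s)|$ as $O(h)$. This is a bound on the transition density, and absolute continuity does not supply it. Condition 5 states the bound, with one constant for all starting points. Without it, (3.1) can fail.

In both examples below, $\mathcal H=L_2[0,1]$ and $\varphi_k(v)=\sqrt2\cos(\pi kv)$. The curves are bounded, and the eigenvalues are distinct and decay geometrically, so the covariance function is smooth.

**Example 1.** Let all the $Z_{i,k}$ be independent. Let $Z_{i,1}$ be symmetric with $\Pr(|Z_{i,1}|\le t)=1/\log(e/t)$ for $0<t\le1$, and call its variance $\sigma^2$. For $k\ge2$ let $Z_{i,k}$ be uniform on $[-2^{-k}\sigma,2^{-k}\sigma]$. Obtain the $\widehat\varphi_k$ by rotating the $(\varphi_1,\varphi_2)$ plane through the angle $n^{-1/2}$. All the conditions of BS hold with $\tau=1/2$ and $\beta=1$, and so does Condition 6.

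The variable $\langle Y_i,\widehat\varphi_1\rangle$ has density $O(n^{1/2})$, because it contains the independent summand $\sin(n^{-1/2})Z_{i,2}$. With probability $1-O(n^{-1/2})$, therefore, no estimated loading falls in $[-n^{-2},n^{-2}]$. This interval has true probability $1/\log(en^2)$. Hence, with probability tending to one,
$$\Delta_{1n}\ge\frac1{2\log(en^2)}$$
for every $x$ and every radius. For $r_1=n^{-1/4}$, (3.1) would give $O_p(n^{-1/4})$.

### Condition 6

Condition 1 of BS is worded in terms of independence at each fixed time. In their Section 3, however, they take the transition law of the Markov chain $(Y_i)$ to be the product of the $P_s(\cdot|x_s)$, which makes the loading chains independent. So Condition 6 holds in their model. The next example lies outside that model, since $(Y_i)$ is not itself Markov. It shows that their numbered conditions and bounded densities do not by themselves give (3.1).

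**Example 2.** Take $X_i$ uniform on $[-1,1]$, $U_{i,k}$ uniform on $[0,1]$ and fair signs $\sigma_k$, all independent. With $b_k(z):=\operatorname{sgn}\sin(2^k\pi z)$, set
$$Z_{i,1}:=X_i,\qquad Z_{i,k}:=2^{-k}\sigma_k\,b_k(X_{i+1})\,b_{6k-1}(X_i)\,U_{i,k}\quad(k\ge2).$$
The $b_k(X_{i+1})$ are independent fair signs. Hence $(Z_{i,k})_{k\ge2}$ has independent uniform coordinates and is independent of $(Y_1,\dots,Y_{i-1},X_i)$. The signs $\sigma_k$ also make it independent of $(X_i,X_{i+1})$. Thus each loading sequence is i.i.d., and $Y_i$ is independent of $Y_{i+1}$. Conditions 1-3 and 5 of BS hold with $\beta=1$, as does our Condition 5.

For $n=2^{24k}$, rotate the $(\varphi_1,\varphi_k)$ plane so that $\widehat\varphi_1=c(\varphi_1+2^{-8k}\varphi_k)$, where $c$ normalises, and let $r_1=cn^{-1/4}$. For other $n$ use the true eigenfunctions and $r_1=n^{-1/4}$. Then $\tau=1/3$. Along the subsequence, $i$ is a neighbour when $X_i+2^{-8k}Z_{i,k}$ lies between the points $x_1+2^{-8k}x_k\pm2^{-6k}$. By Borel-Cantelli, for almost all $x$ and all large $k$, $b_{6k-1}$ is constant within $2^{-9k}$ of each of these points. Its values at the two points are opposite. Given $\sigma_k$ and $X_{i+1}$, the index $i$ is therefore a neighbour with probability
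$$2^{-6k}\pm2^{-9k-1}\sigma_kb_k(X_{i+1}),$$
where the sign depends only on $x$ and $k$.

Given $\sigma_k$, the number of neighbours and the sum of $b_k(X_{i+1})$ over neighbours are sums of 1-dependent terms. Their means are $2^{18k}$ and $\pm2^{15k-1}$, and their variances are $O(2^{18k})$. So the average of $b_k(X_{i+1})$ over neighbours has modulus of order $2^{-3k}$, whereas its true mean is zero. The total variation of $b_k$ on $[-1,1]$ is $O(2^k)$, and estimation moves each response by only $O(2^{-9k})$. It follows that $\Delta_{1n}\gtrsim2^{-4k}=n^{-1/6}$ with probability tending to one along the subsequence, contrary to (3.1).

### Theorem 1

The proof of Lemma 5 in BS removes a supremum over directions $\psi$ by transforming $\langle Y_i,\psi\rangle$ into a uniform variable. The transformed sample still depends on $\psi$, so the supremum in fact remains. Our proof of (i), and of (ii) for $\tau\ge1/2$, needs no maximal inequality over directions. In the remaining case Lemma 3 provides one. For independent chains with bounded transition densities and $nr_s^2\to\infty$, it yields the sharper bound $O_p((nr_s)^{-1/3}+r_s^\beta)$.

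## 5. Proofs

Fix $s$ and drop it from the notation. Put
$$X_i:=Z_{i,s},\qquad\widehat X_i:=\langle Y_i,\widehat\varphi\rangle,\qquad W_i:=Y_i-X_i\varphi,\qquad V_i:=1+|x|+|W_i|,$$
$$u:=x_s,\qquad F:=P(\cdot|u),\qquad G(t):=\Pr(|X_1-u|\le t).$$
By stationarity and Condition 4, $\mu$ has a density, which is at most $L$ under Condition 5. By Lebesgue's differentiation theorem, for almost all $x$ there is a $p\in(0,\infty)$ with $G(t)\sim pt$ as $t\downarrow0$. Then $G(t)\lesssim t$ for all $t>0$. Fix such an $x$ for which Condition 4 holds at $u$, for $\mu$-almost all $u'$. The modulus of continuity $\omega$ of $F$ satisfies $\omega(0+)=0$, and $\omega(t)\le Lt$ under Condition 5.

We make two reductions. First, we may assume $nr^2\to\infty$. Indeed, (3.1) can be checked along subsequences, and it is trivial when $nr^2$ is bounded because $\Delta_n\le1$.

Second, we may assume $|\widehat\varphi-\varphi|\le\delta:=An^{-\tau}$ for a constant $A$. To arrange this, replace $\widehat\varphi$ by $\varphi$ when the inequality fails, an event whose probability is arbitrarily small for large $A$. Since $\delta=o(r)$, we take $n$ so large that $\delta\le r\le1/2$. As $|\widehat\varphi|=1$,
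$$\widehat\varphi=c\varphi+\theta,\qquad\theta\perp\varphi,\qquad|\theta|\le\delta,\qquad0\le1-c\le\delta^2/2.\tag{5.1}$$

The indicators of the estimated and true neighbourhoods are
$$w_i:=\mathbb 1\{|c(X_i-u)+\langle W_i-x,\theta\rangle|\le r\},\qquad w_i^0:=\mathbb 1\{|X_i-u|\le r\}.$$

### The denominator

**Lemma 1.** *Let $\kappa_n:=(nr)^{-1}\mathbb E\sum_i|w_i-w_i^0|$. Then $\kappa_n\to0$, and $(nr)^{-1}\sum_iw_i\to p$ in probability. Under Condition 5, $\kappa_n\lesssim\delta/r$.*

*Proof.* By (5.1) and $1\le1/c\le1+\delta^2$,
$$\mathbb 1\{|X_i-u|\le r-2\delta V_i\}\le w_i\le\mathbb 1\{|X_i-u|\le r+2\delta V_i\}.\tag{5.2}$$
The same bounds hold for $w_i^0$. Since $X_i$ and $V_i$ are independent,
$$\kappa_n\le\mathbb E\,\frac{G(r+2\delta V_1)-G(r-2\delta V_1)}r.$$
The integrand tends to zero and is $\lesssim V_1$, so $\kappa_n\to0$ by dominated convergence. Under Condition 5 the integrand is at most $8L\delta V_1/r$.

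Finally, $\sum_iw_i^0$ has mean $nG(r)\sim pnr$. Its variance is $O(n)=o(n^2r^2)$ because the mixing coefficients are summable. Chebyshev's inequality and $\kappa_n\to0$ give the limit. □

### The numerator

For weights $a_i\in\{0,1\}$ define
$$R(a):=\sup_z\Big|\sum_ia_i\big(\mathbb 1\{\widehat X_{i+1}\le z\}-F(z)\big)\Big|,$$
so that $\Delta_n=R(w)/\sum_iw_i$ whenever there is a neighbour. Let $m:=\lceil1/r\rceil$ and choose $-\infty=z_0<\dots<z_m=\infty$ with $F(z_j)=j/m$. Given tolerances $\rho_i\ge0$, let $\varepsilon_i$ be the vector with the $q:=2m+2$ coordinates
$$\mathbb 1\{X_{i+1}\le z_j\pm\rho_i\}-P(z_j\pm\rho_i|X_i),\qquad0\le j\le m.$$

**Lemma 2.** *Almost surely, for all weights and tolerances,*
$$R(a)\le\Big\|\sum_ia_i\varepsilon_i\Big\|+\sum_ia_i\big(r+\omega(\rho_i)+C|X_i-u|^\beta\big)+\sum_iJ_i=:\mathrm I+\mathrm{II}+\mathrm{III},$$
*where $J_i:=\mathbb 1\{|\widehat X_{i+1}-X_{i+1}|>\rho_i\}$.*

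*Proof.* If $z_{j-1}\le z\le z_j$, then
$$\mathbb 1\{\widehat X_{i+1}\le z\}\le\mathbb 1\{X_{i+1}\le z_j+\rho_i\}+J_i,$$
and, by Condition 4,
$$F(z)\ge P(z_j+\rho_i|X_i)-r-\omega(\rho_i)-C|X_i-u|^\beta.$$
Subtract, multiply by $a_i$ and sum. The lower bound is obtained in the same way from $z_{j-1}-\rho_i$. □

*Proof.* [Theorem 1 (i), and (ii) for $\tau\ge1/2$] Apply Lemma 2 with $a=w^0$ and $\rho_i=\delta/r$.

By the Markov property, each coordinate of $\sum_iw_i^0\varepsilon_i$ is a sum of martingale differences bounded in modulus by $w_i^0$. Hence $\mathbb E\,\mathrm I^2\le qnG(r)\lesssim n$. Directly, $\mathbb E\,\mathrm{II}\lesssim nr(r^\beta+\omega(\delta/r))$. Since $J_i=1$ forces $|Y_{i+1}|>1/r$, Condition 2 gives $\mathbb E\,\mathrm{III}\lesssim nr^2$.

Now $R(w)\le R(w^0)+\sum_i|w_i-w_i^0|$, so by Lemma 1,
$$\Delta_n=O_p\big(n^{-1/2}r^{-1}+r^\beta+\omega(\delta/r)+\kappa_n\big).$$
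All four terms tend to zero, which proves (i). Under Condition 5 the last two are $O(n^{-\tau}r^{-1})$, which proves (ii) for $\tau\ge1/2$. □

*Proof.* [Theorem 1 (ii) for independent chains] Apply Lemma 2 with $a=w$ and $\rho_i=rV_{i+1}$. Conditioning on the whole sequence $W=(W_i)$ fixes the $V_i$ and $\rho_i$ and does not change the law of $(X_i)$.

*Control over I.* In $\mathbb R\oplus\mathcal H$, let
$$v_i:=2r(1,x-W_i),\qquad t_\pm:=(\pm r,\theta)/(2rc).$$
Then $|v_i|\le2rV_i$ and $|t_\pm|<1$, and
$$w_i=\mathbb 1\{X_i-u\le\langle v_i,t_+\rangle\}-\mathbb 1\{X_i-u<\langle v_i,t_-\rangle\}.$$
For each sample, the strict inequality may be replaced by a weak one on slightly decreasing the first coordinate of $t_-$. Apply Lemma 3 below conditionally on $W$, with $\xi_i=X_i-u$, the natural filtration of $(X_i)$, and $N=1+2Lr\sum_iV_i$. Since $\mathbb EN\lesssim nr$ and $q\lesssim1/r\lesssim nr$, Jensen's inequality gives
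$$\mathbb E\,\mathrm I\lesssim(nr)^{2/3}+(nr)^{1/2}\log(2q)\lesssim(nr)^{2/3}.$$

*Control over II.* By (5.2), $w_i=1$ implies $|X_i-u|\le3rV_i$. Given $W$, the latter event has probability at most $6LrV_i$. As $V_i\ge1$ and $\mathbb EV_i^2<\infty$,
$$\mathbb E\,\mathrm{II}\lesssim\sum_i\mathbb E\big[rV_i\big(rV_{i+1}+(rV_i)^\beta\big)\big]\lesssim nr^{1+\beta}.$$

*Control over III.* By (5.1), $|\widehat X_{i+1}-X_{i+1}|\le r^2|X_{i+1}|+r|W_{i+1}|$. So $J_i=1$ again forces $|Y_{i+1}|>1/r$, and $\mathbb E\,\mathrm{III}\lesssim nr^2$.

Lemma 1 now gives $\Delta_n=O_p((nr)^{-1/3}+r^\beta)$. This implies (3.1), because
$$(nr)^{-1/3}=(n^{-1/2}r^{-1})^{2/3}r^{1/3}\le n^{-1/2}r^{-1}+r.\qquad\square$$

### 5.1. Supplementary lemma

**Lemma 3.** *Let $(\mathcal F_i)_{i=0}^{n+1}$ be a filtration. For $1\le i\le n$, let $\xi_i$ be real and $\mathcal F_i$-measurable, with conditional density at most $L$ given $\mathcal F_{i-1}$. Let $\varepsilon_i\in[-1,1]^q$ be $\mathcal F_{i+1}$-measurable with $\mathbb E[\varepsilon_i|\mathcal F_i]=0$. For nonrandom vectors $v_i$ in a Hilbert space, set*
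$$f_i(t):=\mathbb 1\{\xi_i\le\langle v_i,t\rangle\},\qquad M(t):=\sum_if_i(t)\varepsilon_i.$$
*If $N\ge\max\{1,L\sum_i|v_i|\}$, then, with an absolute constant,*
$$\mathbb E\sup_{|t|,|t'|\le1}\|M(t)-M(t')\|\lesssim N^{2/3}+N^{1/2}\log(2q).$$

*Proof.* By projection we may work in the finite dimensional span of the $v_i$.

*A fixed pair.* For any $t,t'$ and $\gamma\in(0,1]$, define
$$D(t,t'):=\sum_i|f_i(t)-f_i(t')|,\qquad d(t,t'):=L\sum_i|\langle v_i,t-t'\rangle|,$$
$$T_\gamma(t,t'):=\|M(t)-M(t')\|+\tfrac\gamma2D(t,t'),\qquad\Gamma_\gamma:=\tfrac\gamma2T_\gamma-\gamma^2d.$$
The variable $\eta_i:=f_i(t)-f_i(t')\in\{0,\pm1\}$ is $\mathcal F_i$-measurable. Hoeffding's lemma states that $\mathbb Ee^{\gamma U}\le e^{\gamma^2/2}$ for centred $U\in[-1,1]$. Using it, and then the density bound with $e^{\gamma^2}-1\le2\gamma^2$, we have
$$\mathbb E[e^{\pm\gamma\eta_i\varepsilon_{ij}}|\mathcal F_i]\le e^{\gamma^2|\eta_i|/2},\qquad\mathbb E[e^{\gamma^2|\eta_i|}|\mathcal F_{i-1}]\le e^{2\gamma^2L|\langle v_i,t-t'\rangle|}.$$
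Iterate each inequality over $i$, and sum the first over signs and coordinates $j$. This gives
$$\mathbb Ee^{\gamma\|M(t)-M(t')\|-\gamma^2D/2}\le2q,\qquad\mathbb Ee^{\gamma^2D-2\gamma^2d}\le1.$$
The average of the two exponents is $\Gamma_\gamma$, so by the Cauchy-Schwarz inequality,
$$\mathbb Ee^{\Gamma_\gamma(t,t')}\le2q.\tag{5.3}$$

*Gaussian perturbation.* Put $h_k:=4^kN^{-1/3}$ and $\gamma_k:=8^{-k}$. Let $K$ be the least integer $K\ge1$ with $h_K\ge1$, so that $8^K\le8N^{1/2}$. Let $g_0,\dots,g_{K+1}$ be independent standard Gaussian vectors, and let $\mathbb E_g$ integrate over them with the data held fixed. For $|t|\le1$ set
$$t_k:=t+h_kg_k\quad(0\le k\le K),\qquad t_{K+1}:=h_{K+1}g_{K+1}.$$

For a standard Gaussian vector $g$, a shift $y$ and a function $H$ of at most linear growth, a change of variables and Jensen's inequality give
$$\log\mathbb E_ge^{H(g)}=\log\mathbb E_ge^{H(g+y)-\langle g,y\rangle-|y|^2/2}\ge\mathbb E_gH(g+y)-|y|^2/2.$$
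The pair $(t_k,t_{k+1})$ arises from $(h_kg_k,h_{k+1}g_{k+1})$ by shifting $(g_k,g_{k+1})$ by a vector with $|y|^2\le2h_k^{-2}$. Therefore, for $0\le k\le K$ and all $|t|\le1$ simultaneously,
$$\mathbb E_g\Gamma_{\gamma_k}(t_k,t_{k+1})\le h_k^{-2}+\zeta_k,\qquad\zeta_k:=\log\mathbb E_ge^{\Gamma_{\gamma_k}(h_kg_k,\,h_{k+1}g_{k+1})}.$$
Here $\zeta_k$ does not depend on $t$, and $\mathbb E\zeta_k\le\log(2q)$ by Jensen's inequality and (5.3).

Also $\mathbb E_gd(t_k,t_{k+1})\le6h_kN$, using $\mathbb E_g|\langle v_i,g_k\rangle|\le|v_i|$ and, for $k=K$, the bound $|t|\le h_K$. Since $T_\gamma=2\gamma^{-1}\Gamma_\gamma+2\gamma d$ and $\gamma_k^{-1}h_k^{-2}=\gamma_kh_kN=2^{-k}N^{2/3}$, we obtain
$$\mathbb E_gT_{\gamma_k}(t_k,t_{k+1})\le14\cdot2^{-k}N^{2/3}+2\cdot8^k\zeta_k.\tag{5.4}$$

*Summation.* By symmetry of $g_1$, the event $f_i(t_1)=f_i(t)$ has Gaussian probability at least $1/2$, and it is independent of $t_0$. Hence
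$$\mathbb E_g\|M(t)-M(t_0)\|\le\mathbb E_gD(t,t_0)\le2\,\mathbb E_gD(t_0,t_1).$$
Telescoping along $t,t_0,\dots,t_{K+1}$, and using $\gamma_0=1$ and (5.4),
$$\|M(t)-\mathbb E_gM(t_{K+1})\|\le4\sum_{k=0}^K\mathbb E_gT_{\gamma_k}(t_k,t_{k+1})\le112N^{2/3}+8\sum_{k=0}^K8^k\zeta_k.$$
Neither $\mathbb E_gM(t_{K+1})$ nor the last expression depends on $t$. That expression has expectation $\lesssim N^{2/3}+N^{1/2}\log(2q)$, and the triangle inequality completes the proof. □
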